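# Exact convergence conditions for a dual-first splitting method for systems of monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Li proposed a dual-first splitting method for systems of three-operator monotone inclusions and tested it without a convergence theorem. It combines the prediction step of one ordering of the variables with the correction step of another. We determine the proximal parameters $\alpha_1,\dots,\alpha_{n+1},\hat\beta$ for which the method, with sufficiently small relaxation factors, converges weakly on every problem that has a Kuhn–Tucker point and satisfies their coupling condition. The parameters $\alpha_1,\dots,\alpha_n$ must have a common value $\alpha$. The remaining condition is $1/\alpha=\hat\beta$ for general monotone operators and $1/\alpha\le 2\hat\beta+1/\alpha_{n+1}$ for subdifferentials. The two mixed classes have two further exact conditions. Outside these regions, the primal iterates can be unbounded on strongly monotone linear problems, however small the relaxation factor is. In the parameter regime of the published experiments, and for a fixed margin in the coupling condition, the largest relaxation factor that works for all convex problems has order $\alpha\hat\beta$.

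**Keywords:** monotone inclusion; splitting method; prediction–correction; weak convergence; Lyapunov function

**Mathematics Subject Classification:** 47H05, 65K05, 90C25

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n,\mathcal G_1,\mathcal G_2$ be real Hilbert spaces. We study the system

$$0\in \bar A_i(x_i)+R_i^*A\Big(\sum_{j=1}^nR_jx_j-r\Big)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\quad i=1,\dots,n. \tag{1.1}$$

The operators $\bar A_i,A,B$ are maximally monotone, $R_i:\mathcal H_i\to\mathcal G_1$ and $Q_i:\mathcal H_i\to\mathcal G_2$ are nonzero bounded linear operators, and $r,q$ are given vectors.

Dong and Li [1] gave three self-adaptive methods for (1.1) and proved weak convergence of the first two. The third, their dual-first method, comes from the second by exchanging two prediction steps while keeping the correction step. If $n=1$ and the terms $A,R_1,q$ are dropped, it reads

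$$
\begin{aligned}
&(I+\hat\beta B^{-1})(\bar v^k)\ni v^k+\hat\beta Qx^k, && (\alpha I+\bar A)(\bar x^k)\ni\alpha x^k-Q^*\bar v^k,\\
&x^{k+1}=x^k-\gamma_k\big(\alpha(x^k-\bar x^k)-Q^*(v^k-\bar v^k)\big), && v^{k+1}=v^k-\gamma_k\hat\beta^{-1}(v^k-\bar v^k).
\end{aligned}
$$

With the primal-first prediction, this correction moves along the normal of a hyperplane that separates the iterate from the solutions. After the exchange, that property is lost, so the projection arguments of [1–4] do not apply. Nevertheless, the method performs well in the experiments of [1]. We ask when it converges.

The answer depends on which operators are subdifferentials. Assume that a Kuhn–Tucker point exists and that the coupling condition of [1] holds. We prove that small relaxation factors guarantee convergence on a class of problems exactly when $\alpha_1=\dots=\alpha_n=:\alpha$ and the number

$$\delta:=\frac1\alpha-\hat\beta$$

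satisfies the corresponding condition below.

| Class | Required to be subdifferentials | Condition |
|---|---|---|
| $\mathcal M$ | none | $\delta=0$ |
| $\mathcal D$ | $B$ | $\delta<\hat\beta$ |
| $\mathcal P$ | $\bar A_1,\dots,\bar A_n,A$ | $0\le\delta\le1/\alpha_{n+1}$ |
| $\mathcal C$ | all | $\delta\le\hat\beta+1/\alpha_{n+1}$ |

Here $\alpha_{n+1}$ is the proximal parameter of $A$. Each side of the problem can absorb part of the mismatch $\delta$, and for convex problems the two allowances add.

The prediction–correction framework of He and Yuan [5] requires a certain norm matrix to be symmetric. For the present method this happens only in the first row of the table, where our sufficiency proof is their contraction argument. For $\delta\ne0$ we show that no Fejér-type inequality holds throughout the convex class, whatever the norm.

The closest results concern two operators. Ryu [6] showed that Douglas–Rachford splitting needs equal step sizes for general monotone operators. Nilsson, Åkerman and Giselsson [7] and Santamaria [8] showed that any two step sizes work, with an exactly known relaxation range, once either operator is a subdifferential. The Chambolle–Pock method with a nonsymmetric preconditioner is analyzed for convex problems in [9, 10]. None of these results covers the present method, and the picture for systems is different. The four classes have four different regions, and even for convex problems there are parameters that no reduction of the relaxation factor can repair.

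As in [7–10], our Lyapunov functions contain function values. This idea goes back to the multipliers of absolute stability theory [11]. We also use monotonicity between consecutive iterates, a classical device for alternating direction methods [12], and counterexamples built from rotations, as in [6].

Section 2 collects notation and auxiliary facts. Section 3 states the method and the classification. Sections 4 and 5 prove sufficiency and necessity. Section 6 estimates the largest relaxation factor, and Section 7 contains final remarks.

## 2. Preliminaries

Put $R_{n+1}=-I$, $Q_{n+1}=0$ and $x=(x_1,\dots,x_{n+1})$, with $x_{n+1}\in\mathcal G_1$. Write

$$\mathbf A=\operatorname{diag}(\bar A_1,\dots,\bar A_n,A),\quad R=(R_1,\dots,R_{n+1}),\quad Q=(Q_1,\dots,Q_{n+1}).$$

For positive parameters $\alpha_1,\dots,\alpha_{n+1},\beta,\hat\beta$, let

$$D=\operatorname{diag}(\alpha_1I,\dots,\alpha_{n+1}I),\qquad \|x\|_D^2=\langle x,Dx\rangle,\qquad b=1/\hat\beta.$$

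A prime denotes the first $n$ blocks, as in $x'$ and $R'$. For $w=(x,u,v)$, define

$$T(w)=\big(\mathbf Ax+R^*u+Q^*v,\ \ r-Rx,\ \ B^{-1}v-Qx+q\big).$$

This is the sum of a maximally monotone operator and a continuous affine operator with skew linear part. It is therefore maximally monotone, and its graph is weak–strong sequentially closed [13]. A zero of $T$ is called a Kuhn–Tucker point. Its part $x'$ solves (1.1).

**Definition 1.** *The coupling condition holds with constant $\kappa\in(0,1)$ if there are positive numbers $\beta_i,\hat\beta_i$ with $\sum_{i=1}^{n+1}\beta_i=\beta$ and $\sum_{i=1}^{n+1}\hat\beta_i=b$ such that*

$$\frac{\|R_i\|^2}{4\beta_i}+\frac{\|Q_i\|^2}{4\hat\beta_i}\le\kappa^2\alpha_i,\quad i=1,\dots,n+1. \tag{2.1}$$

The strict inequalities imposed in [1] say precisely that (2.1) holds for some $\kappa<1$.

**Lemma 1.** *If (2.1) holds and $\beta'=\beta-\beta_{n+1}$, then*

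$$\frac{\|R'x'\|^2}{4\beta'}+\frac{\|Qx\|^2}{4b}\le\kappa^2\sum_{i=1}^n\alpha_i\|x_i\|^2,\qquad
\frac{\|Rx\|^2}{4\beta}\le\frac{\|R'x'\|^2}{4\beta'}+\kappa^2\alpha_{n+1}\|x_{n+1}\|^2. \tag{2.2}$$

*In particular, $\|Rx\|^2/(4\beta)+\|Qx\|^2/(4b)\le\kappa^2\|x\|_D^2$.*

*Proof.* Apply the inequality $\|\sum z_i\|^2/\sum t_i\le\sum\|z_i\|^2/t_i$, valid for $t_i>0$. □

**Lemma 2.** *Let $f$ be closed, proper and convex, with $f\ge f(0)=0$. Define*

$$\Psi(j)=\max_\xi\big\{\langle j,\xi\rangle-f(\xi)-\tfrac12\|\xi\|_D^2\big\}.$$

*Let $\xi$ be the maximizer, so that $a=j-D\xi\in\partial f(\xi)$. Then*

$$0\le f(\xi)\le\langle a,\xi\rangle,\qquad 0\le\Psi(j)-\tfrac12\|\xi\|_D^2\le\langle a,\xi\rangle,$$

*and $\Psi(j+z)\le\Psi(j)+\langle\xi,z\rangle+\frac12\|z\|_{D^{-1}}^2$ for every $z$.*

*Proof.* The subgradient inequality gives the first assertion. The second follows because $\Psi(j)-\frac12\|\xi\|_D^2=\langle a,\xi\rangle-f(\xi)$. By strong concavity, the objective at any $\zeta$ is at most $\Psi(j)-\frac12\|\zeta-\xi\|_D^2$. Add $\langle z,\zeta\rangle$ and maximize over $\zeta$. □

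We also need two standard facts [13, Lemmas 2.47 and 5.31].

- **Opial's lemma.** Let $S$ be a nonempty subset of a Hilbert space. If $\|w^k-w^*\|$ converges for every $w^*\in S$, and all weak cluster points of $(w^k)$ lie in $S$, then $(w^k)$ converges weakly to a point of $S$.
- **Quasi-monotone sequences.** If nonnegative sequences satisfy $V_{k+1}\le V_k-s_k+t_k(1+V_k)$ and $\sum t_k<\infty$, then $(V_k)$ converges and $\sum s_k<\infty$.

## 3. Method

**Assumption 1.** *The operator $T$ has a zero, and (2.1) holds.*

The following is [1, Algorithm 3] in our notation.

**Algorithm 1.** *Step 0. Choose $w^0$ and set $k:=0$.*

*Step 1. Given $w^k=(x,u,v)$, compute $\bar w^k=(\bar x,\bar u,\bar v)$ from*

$$\bar u=u+(Rx-r)/\beta,\quad (I+\hat\beta B^{-1})(\bar v)\ni v+\hat\beta(Qx-q),\quad (D+\mathbf A)(\bar x)\ni Dx-R^*\bar u-Q^*\bar v.$$

*Put $e=x-\bar x$, $\varepsilon=v-\bar v$, $\eta=Q^*\varepsilon$, $m=R\bar x-r$, and*

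$$\phi=\|e\|_D^2+b\|\varepsilon\|^2-\langle m,u-\bar u\rangle-\langle e,\eta\rangle,\qquad \psi=\|De-\eta\|^2+\|m\|^2+b^2\|\varepsilon\|^2.$$

*Stop if $\psi=0$. Otherwise choose a relaxation factor $\theta_k>0$ and let $\gamma_k=\theta_k\phi/\psi$.*

*Step 2. Set $w^{k+1}=w^k-\gamma_k(De-\eta,\,-m,\,b\varepsilon)$ and $k:=k+1$, and return to Step 1.*

The prediction satisfies

$$(De,\,-m,\,b\varepsilon+Qe)\in T(\bar w),\qquad u-\bar u=-(m+Re)/\beta. \tag{3.1}$$

Thus $\psi=0$ only at a zero of $T$, and we may assume that the algorithm does not stop.

The linear map sending the direction of Step 2 to the vector in (3.1) is the norm matrix of [5]. Its off-diagonal blocks are $\hat\beta Q^*$ and $QD^{-1}$. It is symmetric exactly when $\alpha_1=\dots=\alpha_n=b$.

**Definition 2.** *The parameters $(\alpha_1,\dots,\alpha_{n+1},\hat\beta)$ are safe for a class of problems if, for every $\beta>0$ and $\kappa\in(0,1)$, there is $\theta_0>0$ with the following property. For every problem in the class satisfying Assumption 1, every $w^0$, and all relaxation factors with $0<\inf\theta_k\le\sup\theta_k\le\theta_0$, the sequence $(w^k)$ converges weakly to a zero of $T$.*

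**Theorem 1.** *The parameters are safe for one of the classes $\mathcal M,\mathcal D,\mathcal P,\mathcal C$ if and only if $\alpha_1=\dots=\alpha_n=\alpha$ and $\delta=1/\alpha-\hat\beta$ satisfies, respectively,*

$$\delta=0,\qquad \delta<\hat\beta,\qquad 0\le\delta\le1/\alpha_{n+1},\qquad \delta\le\hat\beta+1/\alpha_{n+1}.$$

This follows from Theorems 2 and 3 below. We first bound the step length. Put

$$\Sigma=\|e\|_D^2+\|m\|^2/\beta+b\|\varepsilon\|^2,\qquad \Delta_0=\|De\|^2+\|m\|^2+b^2\|\varepsilon\|^2,$$

$$\Phi=\Sigma+\langle m,Re\rangle/\beta+\langle e,\eta\rangle .$$

**Lemma 3.** *Under (2.1), both $\phi$ and $\Phi$ lie in $[(1-\kappa)\Sigma,(1+\kappa)\Sigma]$, and*

$$(1+\hat\beta\|Q\|)^{-2}\Delta_0\le\psi\le(1+\hat\beta\|Q\|)^2\Delta_0 .$$

*Hence $\gamma_k/\theta_k$ lies between two positive constants depending only on $\alpha_1,\dots,\alpha_{n+1},\beta,\hat\beta,\kappa$.*

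*Proof.* By (3.1), $\phi=\Phi-2\langle e,\eta\rangle$. Young's inequality and Lemma 1 give

$$\frac{|\langle m,Re\rangle|}\beta+|\langle Qe,\varepsilon\rangle|\le\kappa\Big(\frac{\|m\|^2}\beta+b\|\varepsilon\|^2\Big)+\frac1\kappa\Big(\frac{\|Re\|^2}{4\beta}+\frac{\|Qe\|^2}{4b}\Big)\le\kappa\Sigma .$$

The map $(De,m,b\varepsilon)\mapsto(De-\eta,m,b\varepsilon)$ and its inverse have norms at most $1+\hat\beta\|Q\|$. Finally, Lemma 1 bounds $\|Q\|$ in terms of the parameters. □

We now fix a zero $w^*$ of $T$ and translate it to the origin. That is, we replace $\mathbf A$ by $\mathbf A(x^*+\cdot)+R^*u^*+Q^*v^*$, and $B^{-1}$ by $B^{-1}(v^*+\cdot)-Qx^*+q$. Then $r=q=0$, $0\in\mathbf A0$ and $0\in B^{-1}0$. When these operators are subdifferentials, write $\mathbf A=\partial f$ and $B^{-1}=\partial g$, where $f,g\ge0$ vanish at $0$.

We suppress the index $k$ and write $\dot\xi=(\xi^{k+1}-\xi^k)/\gamma_k$ for any sequence $(\xi^k)$. The difference quotient of $\langle\xi,\zeta\rangle$ is then

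$$\langle\dot\xi,\zeta\rangle+\langle\xi,\dot\zeta\rangle+\gamma\langle\dot\xi,\dot\zeta\rangle .$$

With $y=x+\hat\beta Q^*v$, the algorithm gives

$$a:=De-R^*\bar u-Q^*\bar v\in\mathbf A\bar x,\qquad c:=b\varepsilon+Qx\in B^{-1}\bar v,\qquad Rx=m+Re, \tag{3.2}$$

$$\dot x=\eta-De,\quad \dot y=-De,\quad \dot u=m,\quad \dot v=-b\varepsilon,\quad \dot{\bar u}=m+R\dot x/\beta,\quad \dot{\bar v}=-b\varepsilon-\dot\varepsilon. \tag{3.3}$$

## 4. Weak convergence

In this section, Assumption 1 holds and $\alpha_1=\dots=\alpha_n=\alpha$, so that $QD=\alpha Q$. The letters $C$ and $c_1$ denote positive constants depending only on $\alpha,\alpha_{n+1},\beta,\hat\beta,\kappa$. Define

$$E=\tfrac12(\|y\|^2+\|u\|^2+\|v\|^2),\qquad \Omega=\langle a,\bar x\rangle+\langle c,\bar v\rangle,$$

$$Z=\langle v,Q\dot y\rangle=\langle v,Q\dot x\rangle+\hat\beta\langle Q^*v,Q^*\dot v\rangle .$$

Both terms of $\Omega$ are nonnegative by monotonicity.

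**Lemma 4.** $\ \dot E=-\Omega-\Phi-\delta Z+\frac\gamma2\Delta_0$.

*Proof.* By (3.2),

$$
\begin{aligned}
\Omega&=\langle De,\bar x\rangle-\langle m,\bar u\rangle+\langle b\varepsilon+Qe,\bar v\rangle\\
&=\langle De,x\rangle-\langle m,u\rangle+b\langle\varepsilon,v\rangle+\langle Qe,v\rangle-\Phi .
\end{aligned}
$$

By (3.3), $\langle De,x\rangle=-\langle\dot y,y\rangle+\hat\beta Z$ and $\langle Qe,v\rangle=-Z/\alpha$. Therefore

$$\langle y,\dot y\rangle+\langle u,\dot u\rangle+\langle v,\dot v\rangle=-\Omega-\Phi-\delta Z.$$

It remains to note that $\|\dot y\|^2+\|\dot u\|^2+\|\dot v\|^2=\Delta_0$. □

The term $\delta Z$ has no sign and is not controlled by the residuals. We cancel it using the following functions. Let $\Psi_f$ be the function of Lemma 2, and let $\Psi_g$ be its analogue for $g$, with $bI$ in place of $D$. Set

$$
\begin{aligned}
\Gamma_1&=\Psi_f(Dx-R^*\bar u-Q^*\bar v)-\tfrac12\|x\|_D^2+\langle Qx,\bar v\rangle+\tfrac{\hat\beta}2\|Q^*v\|^2,\\
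\Gamma_2&=\Psi_g(bv+Qx)-\tfrac b2\|v\|^2+\tfrac{\hat\beta}2\|Q^*v\|^2,\\
\Gamma_3&=\tfrac12(b^2\|\varepsilon\|^2+\|\eta\|^2).
\end{aligned}
$$

The function $\Gamma_1$ is used only when $\mathbf A=\partial f$, and $\Gamma_2$ only when $B^{-1}=\partial g$. The maximizers defining $\Psi_f$ and $\Psi_g$ here are $\bar x$ and $\bar v$.

**Lemma 5.** *We have*

$$
\begin{aligned}
\dot\Gamma_1&\le Z+\|De\|^2-\|\eta\|^2-\|m\|^2-\langle m,R\dot x\rangle/\beta+\langle Qe,\dot{\bar v}\rangle+\tfrac\gamma2\Delta_1,\\
\dot\Gamma_2&\le Z+b^2\|\varepsilon\|^2-\|\eta\|^2+\alpha\langle e,\eta\rangle+\tfrac\gamma2\Delta_2,\\
\dot\Gamma_3&\le-b\|\dot\varepsilon\|^2-b\|\eta\|^2-\alpha\langle Qe,\dot{\bar v}\rangle+\tfrac\gamma2\Delta_3,
\end{aligned}
$$

*where*

$$
\begin{aligned}
\Delta_1&=\|R^*\dot{\bar u}+Q^*\dot{\bar v}\|_{D^{-1}}^2-2\langle\dot x,R^*\dot{\bar u}\rangle+b\|\eta\|^2,\\
\Delta_2&=\hat\beta\|Q\dot x\|^2+2\langle\dot v,Q\dot x\rangle+b\|\eta\|^2,\\
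\Delta_3&=b^2\|\dot\varepsilon\|^2+\|\dot\eta\|^2 .
\end{aligned}
$$

*Moreover, $|\Delta_j|\le C(\Sigma+\|\dot\varepsilon\|^2)$ for $j=0,1,2,3$.*

*Proof.* Lemma 2 and the product rule give

$$
\begin{aligned}
\dot\Gamma_1-\tfrac\gamma2\Delta_1
&\le\langle\bar x,D\dot x-R^*\dot{\bar u}-Q^*\dot{\bar v}\rangle-\langle x,D\dot x\rangle+\langle Q\dot x,\bar v\rangle+\langle Qx,\dot{\bar v}\rangle+\hat\beta\langle Q^*v,Q^*\dot v\rangle\\
&=Z-\langle De+\eta,\dot x\rangle-\langle m,\dot{\bar u}\rangle+\langle Qe,\dot{\bar v}\rangle,\\[2pt]
\dot\Gamma_2-\tfrac\gamma2\Delta_2
&\le\langle\bar v,b\dot v+Q\dot x\rangle-b\langle v,\dot v\rangle+\hat\beta\langle Q^*v,Q^*\dot v\rangle\\
&=Z-b\langle\varepsilon,\dot v\rangle-\langle\eta,\dot x\rangle .
\end{aligned}
$$

Substituting (3.3) proves the first two inequalities. Monotonicity of $B^{-1}$ at consecutive predictions gives

$$
\begin{aligned}
0\le\langle\dot c,\dot{\bar v}\rangle
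&=\langle b\dot\varepsilon+Q\eta,-b\varepsilon-\dot\varepsilon\rangle-\alpha\langle Qe,\dot{\bar v}\rangle\\
&=-\big(\dot\Gamma_3-\tfrac\gamma2\Delta_3\big)-b\|\dot\varepsilon\|^2-b\|\eta\|^2-\alpha\langle Qe,\dot{\bar v}\rangle,
\end{aligned}
$$

which is the third. The bounds on $\Delta_j$ follow from (3.3) and Lemma 1. □

Suppose now that $\delta>0$. Split it as

$$\delta=\tau+\sigma,\qquad \tau\ge0,\quad 0\le\sigma\le\hat\beta, \tag{4.1}$$

where $\tau=0$ unless $\mathbf A$ is a subdifferential, and $\sigma=0$ unless $B$ is one. Put

$$\lambda=\hat\beta(1-\sigma\alpha),\qquad \nu=(\lambda+\tau)/\alpha,\qquad t=\tau\alpha,\qquad P=1-\tau\alpha_{n+1}.$$

Since $1-\delta\alpha=\alpha\hat\beta$, we have

$$1-t\ge\alpha\hat\beta,\qquad \alpha\hat\beta^2\le\lambda\le\hat\beta,\qquad \nu\ge\hat\beta^2,\qquad \nu(1-t)\ge\lambda\hat\beta\ge\lambda^2. \tag{4.2}$$

**Lemma 6.** *The function $V_0=E+\tau\Gamma_1+\sigma\Gamma_2+\nu\Gamma_3$ satisfies*

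$$\dot V_0\le-\Omega-F+\tfrac\gamma2(\Delta_0+\tau\Delta_1+\sigma\Delta_2+\nu\Delta_3), \tag{4.3}$$

*where*

$$
\begin{aligned}
F\ge{}&(1-\kappa)(1-t)\alpha\|e'\|^2+\alpha_{n+1}P(1-\kappa P)\|e_{n+1}\|^2+b(1-\sigma b)\|\varepsilon\|^2\\
&+(\sigma+\nu b)\|\eta\|^2+\Big(\tau+\frac{1-\kappa}\beta\Big)\|m\|^2+(1-\kappa)\nu b\|\dot\varepsilon\|^2 .
\end{aligned} \tag{4.4}
$$

*Furthermore, with $c_1$ independent of the splitting (4.1),*

$$2V_0\ge c_1(\|x'\|^2+\|u\|^2+\|v\|^2)+P\|x_{n+1}\|^2. \tag{4.5}$$

*Proof.* Add the relations of Lemmas 4 and 5 with weights $1,\tau,\sigma,\nu$. The terms $Z$ cancel. Since $\nu\alpha-\tau=\lambda$ and

$$\langle Qe,\dot{\bar v}\rangle=-b\langle e,\eta\rangle-\langle Qe,\dot\varepsilon\rangle,$$

the coefficient of $\langle e,\eta\rangle$ is $1-\sigma\alpha-\lambda b=0$. We obtain (4.3) with

$$
\begin{aligned}
F={}&(1-t)\alpha\|e'\|^2+\alpha_{n+1}P\|e_{n+1}\|^2+b(1-\sigma b)\|\varepsilon\|^2+(\delta+\nu b)\|\eta\|^2\\
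&+(\tau+1/\beta)\|m\|^2+\nu b\|\dot\varepsilon\|^2+\langle m,R\xi\rangle/\beta-\lambda\langle Qe,\dot\varepsilon\rangle,
\end{aligned}
$$

where $\xi=e+\tau\dot x$. Observe that $\xi_{n+1}=Pe_{n+1}$, and that $\xi'=(1-t)e'+t\eta'/\alpha$ is a convex combination. Young's inequality, convexity of the squared norm, and (2.2) yield

$$
\begin{aligned}
\frac{|\langle m,R\xi\rangle|}\beta
&\le\frac\kappa\beta\|m\|^2+\frac{\|R\xi\|^2}{4\kappa\beta}\\
&\le\frac\kappa\beta\|m\|^2+\frac{1-t}{4\kappa\beta'}\|R'e'\|^2+\tau\|\eta\|^2+\kappa\alpha_{n+1}P^2\|e_{n+1}\|^2 .
\end{aligned}
$$

The last inequality in (4.2) yields

$$\lambda|\langle Qe,\dot\varepsilon\rangle|\le\frac{1-t}{4\kappa b}\|Qe\|^2+\kappa\nu b\|\dot\varepsilon\|^2 .$$

By (2.2), the terms containing $R'e'$ and $Qe$ sum to at most $\kappa(1-t)\alpha\|e'\|^2$. This proves (4.4).

To prove (4.5), use $\Psi_f\ge0$, $\Psi_g\ge\frac b2\|\bar v\|^2$, and

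$$\langle Qx,\bar v\rangle=\langle c,\bar v\rangle-b\langle\varepsilon,\bar v\rangle\ge-b\langle\varepsilon,\bar v\rangle .$$

With $K=(\delta+\tau)b+\nu b^2$, these give

$$2V_0\ge\big[\|y\|^2-\tau\|x\|_D^2+\delta\hat\beta\|Q^*v\|^2\big]+\|u\|^2+\big[\|v\|^2-2\delta b\langle v,\varepsilon\rangle+K\|\varepsilon\|^2\big].$$

Since $1-t\ge\alpha\hat\beta$ and $\hat\beta+\delta=1/\alpha$, the first bracket is at least

$$\alpha\hat\beta\|x'+(Q^*v)'/\alpha\|^2+P\|x_{n+1}\|^2 .$$

Next, $\sigma b\le1$ and $\delta<1/\alpha$ imply

$$\delta^2b^2=\delta b(\sigma b+\tau b)\le\delta b+\tau b^2/\alpha\le K-\lambda b^2/\alpha\le K-1 .$$

The second bracket is therefore at least $\|v\|^2/K$. As $K\le C$, (4.5) follows. □

**Theorem 2.** *The conditions of Theorem 1 are sufficient. For the corresponding relaxation factors, we also have $\sum_k\|w^k-\bar w^k\|^2<\infty$. If $\delta=0$, any*

$$\theta_0<\frac{2(1-\kappa)}{(1+\kappa)(1+2\kappa)^2}$$

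*can be used.*

*Proof.* By Lemma 3, we can make $\sup\gamma_k$ as small as needed by choosing $\theta_0$ in terms of the parameters, and $\inf\gamma_k>0$. We shall prove two facts:

1. $\sum_k(\Omega_k+\Sigma_k)<\infty$.
2. For some equivalent Hilbert norm independent of $w^*$, the distance from $w^k$ to $w^*$ converges.

By (3.1), the first fact gives $\sum\|w^k-\bar w^k\|^2<\infty$ and shows that every weak cluster point is a zero of $T$. Opial's lemma then finishes the proof.

*Case 1: $\delta=0$.* Here $\hat\beta\|Q\|\le2\kappa$. Lemmas 3 and 4 give

$$\dot E\le-\Omega-\Big(1-\kappa-\tfrac{\theta_0}2(1+\kappa)(1+2\kappa)^2\Big)\Sigma .$$

Both facts follow, since $\sqrt{2E}$ is an equivalent Hilbert norm.

*Case 2: $\delta>0$.* We add one more term to $V_0$, in order to include the endpoints of the parameter regions. Let $\Gamma_4=\frac12\|Rx\|^2$. We have

$$Rx=m+R'e'-e_{n+1},\qquad R\dot x=R'(\eta'-\alpha e')+\alpha_{n+1}e_{n+1}.$$

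Consequently,

$$\dot\Gamma_4\le-\tfrac12\alpha_{n+1}\|e_{n+1}\|^2+C(\|e'\|^2+\|\eta\|^2+\|m\|^2)+C\gamma\Sigma,$$

$$\Gamma_4\ge\tfrac14\|x_{n+1}\|^2-C\|x'\|^2 .$$

By (4.2), the coefficients of $\|e'\|^2,\|\eta\|^2,\|m\|^2$ in (4.4) have positive lower bounds independent of the splitting. We can therefore choose a small $\chi>0$, and then a small $P_0>0$, both independent of the splitting, with the following property. If

$$\sigma<\hat\beta,\qquad P\ge-P_0, \tag{4.6}$$

then $V=V_0+\chi\Gamma_4$ satisfies

$$V\ge c_2\|w\|^2,\qquad \dot V\le-\Omega-(c_2-C\gamma)(\Sigma+\|\dot\varepsilon\|^2) \tag{4.7}$$

for some $c_2>0$ depending only on the parameters and the splitting.

A splitting with (4.6) is available in each class:

- If $B$ is a subdifferential and $\delta<\hat\beta$, take $(\tau,\sigma)=(0,\delta)$.
- If $\mathbf A$ is a subdifferential and $\delta\le1/\alpha_{n+1}$, take $(\tau,\sigma)=(\delta,0)$.
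- If both are subdifferentials and $\hat\beta\le\delta\le\hat\beta+1/\alpha_{n+1}$, take $\sigma$ slightly below $\hat\beta$ and $\tau=\delta-\sigma$.

For small steps, (4.7) shows that $V$ converges, that $(w^k)$ is bounded, and that the first fact holds. Hence $e,\varepsilon,m,\Omega\to0$. It follows that $\Gamma_3,\Gamma_4\to0$ and $\langle Qx,\bar v\rangle\to0$. By Lemma 2, each of $\Gamma_1,\Gamma_2$ that is present differs from $\frac{\hat\beta}2\|Q^*v\|^2$ by a null sequence. Thus

$$E+\tfrac{\delta\hat\beta}2\|Q^*v\|^2$$

converges. This is the second fact.

*Case 3: $\delta<0$ and $B^{-1}=\partial g$.* Take $\gamma_kb\le1$, and define a running average by

$$\tilde v^0=\bar v^0,\qquad \tilde v^{k+1}=(1-\gamma_kb)\tilde v^k+\gamma_kb\,\bar v^k .$$

The difference $\zeta=\tilde v-v$ satisfies $\zeta^{k+1}=(1-\gamma_kb)\zeta^k$, so $\sum\gamma_k\|\zeta^k\|<\infty$. By convexity, the difference quotient of $g(\tilde v)$ is at most

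$$b\big(g(\bar v)-g(\tilde v)\big)\le b\langle c,\bar v-\tilde v\rangle=\langle c,\dot v\rangle-b\langle c,\zeta\rangle .$$

Since $\langle c-Qx,\dot v\rangle=-b^2\|\varepsilon\|^2\le0$, the function

$$\Gamma_5=g(\tilde v)-\langle Qx,v\rangle-\tfrac{\hat\beta}2\|Q^*v\|^2$$

satisfies $\dot\Gamma_5\le-Z-b\langle c,\zeta\rangle+C\gamma\Sigma$. Now put $V=E+|\delta|\Gamma_5$. Expanding gives $V=N(w)+|\delta|g(\tilde v)$, where

$$2N(w)=\|x+Q^*v/\alpha\|^2+\frac{|\delta|}\alpha\|Q^*v\|^2+\|u\|^2+\|v\|^2$$

is the square of an equivalent Hilbert norm. Nonexpansiveness of resolvents gives $\|c\|\le C\|w\|\le C(1+V)$. For small steps, Lemmas 3 and 4 therefore yield

$$V_{k+1}\le V_k-\gamma_k\Big(\Omega_k+\frac{1-\kappa}2\Sigma_k\Big)+C\gamma_k\|\zeta^k\|(1+V_k).$$

So $V_k$ converges and the first fact holds. Finally, Lemma 2 gives

$$0\le g(\tilde v^{k+1})\le(1-\gamma_kb)g(\tilde v^k)+\gamma_kb\,\Omega_k .$$

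Thus $g(\tilde v^k)\to0$, and $N(w^k)$ converges. □

## 5. Divergence

We identify $\mathbb R^2$ with $\mathbb C$, and use complex-linear operators with $r=q=0$. Multiplication by an imaginary number is monotone. The zero operator and the normal cone $N_{\{0\}}$ are subdifferentials. For such problems, (3.3) takes the form $\dot w=Gw$, with a matrix $G$ that does not depend on the steps.

**Lemma 7.** *Let $\gamma_k\ge\underline\gamma>0$. Suppose that $G$ has an eigenvalue $p\ne0$ such that*

$$\underline\gamma+2\operatorname{Re}(1/p)>0,$$

*and that its generalized eigenspace contains a vector with $x'\ne0$. Then $(x_1^k,\dots,x_n^k)$ is unbounded for all $w^0$ outside a proper subspace.*

*Proof.* Let $Jw=x'$, and let $\Pi$ be the spectral projector of $p$. Take the largest $j\ge0$ for which $L=J(G-p)^j\Pi\ne0$. Then $LG=pL$, so $Lw^{k+1}=(1+\gamma_kp)Lw^k$. Since

$$|1+\gamma p|^2=1+\gamma|p|^2\big(\gamma+2\operatorname{Re}(1/p)\big), \tag{5.1}$$

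the sequence $Lw^k$ is unbounded unless $Lw^0=0$.

Suppose that $Jw^k$ is bounded. The identity $JG^{l+1}w^k=(JG^lw^{k+1}-JG^lw^k)/\gamma_k$ shows inductively that $JG^lw^k$ is bounded for every $l$. Since $\Pi$ is a polynomial in $G$, the sequence $Lw^k$ is then bounded too. □

**Lemma 8.** *Let $h$ be analytic near $0$, with $h(0)$ real and nonzero. For small real $\mu\ne0$, the equation $\mu=\mathrm i\,p\,h(p)$ has a root $p\ne0$ such that, as $\mu\to0$,*

$$p\to0,\qquad \operatorname{Re}(1/p)\to\operatorname{Re}\frac{h'(0)}{h(0)} .$$

*Proof.* The inverse function theorem provides the root. It satisfies

$$\frac1p=\frac{\mathrm i\,h(0)}\mu+\frac{h(p)-h(0)}{p\,h(p)},$$

and the first term is imaginary. □

**Theorem 3.** *Suppose that the condition of Theorem 1 fails for one of the four classes. Then there are $\beta>0$ and $\kappa\in(0,1)$ with the following property. For every $\underline\theta>0$, the class contains a finite-dimensional problem such that:*

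1. *Assumption 1 holds, and $\bar A_i,A,B$ are bounded, linear and strongly monotone.*
2. *For all $\theta_k\ge\underline\theta$ and all $w^0$ outside a proper subspace, $(x_1^k,\dots,x_n^k)$ is unbounded.*

*Except possibly for the class $\mathcal D$ with $\delta=\hat\beta$, the problem can be chosen independently of $\underline\theta$, and the conclusion holds for any steps $\gamma_k$ bounded away from zero.*

*Proof.* We begin with two reductions.

First, it suffices to construct examples with one or two primal blocks. For each further block, add a separate coordinate to $\mathcal G_1$ and to $\mathcal G_2$. Let $R_i,Q_i$ be small multiples of the corresponding injections, and let the monotone operators be the identity on the new coordinates. This only adds diagonal blocks to $G$.

Second, it suffices to use maximally monotone linear relations. Replace each resolvent $\mathcal J$ of $\bar A_i/\alpha_i$, $A/\alpha_{n+1}$ and $\hat\beta B^{-1}$ by $(1-2\epsilon)\mathcal J+\epsilon I$. The reflected resolvents become strict contractions, so the new operators are bounded and strongly monotone. Symmetric resolvents remain symmetric, so the class is preserved. The hypotheses of Lemma 7 persist for small $\epsilon$, by continuity of the spectral projector associated with a small disc about $p$.

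In all the examples, (2.1) holds with $\kappa=1/2$ when $\beta$ is large and the $Q_i$ are small.

*Unequal parameters.* Suppose that $\alpha_1\ne\alpha_2$, after relabeling. Take $n=2$ and

$$\bar A_1=\bar A_2=0,\quad A=B=N_{\{0\}},\quad R_1=R_2=Q_1=s>0,\quad Q_2=s+\mu .$$

This problem belongs to all four classes. We seek an eigenvector with $x_3=0$. By (3.2) and (3.3), the equation $Gw=pw$ becomes

$$
\begin{aligned}
&px_i+s\bar u+Q_i(1+2\hat\beta p)v=0\quad(i=1,2),\\
&pv=s(x_1+x_2)+\mu x_2,\\
&p\bar u=s(1+p/\beta)(x_1+x_2)+sp(y_1/\alpha_1+y_2/\alpha_2).
\end{aligned}
$$

Put $p=\mu\omega$. For $\mu\ne0$, the equation for $i=2$ and the last equation can be replaced by

$$\omega(x_2-x_1)+(1+2\hat\beta p)v=0,\qquad \omega\bar u=(1+p/\beta)(\omega v-x_2)+s\omega(y_1/\alpha_1+y_2/\alpha_2).$$

At $\mu=0$, the new system gives $\bar u=-v$, $x_1=-x_2$ and $v=-2\omega x_2$. It has a nonzero solution exactly when

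$$\Big(4+2\hat\beta s^2\big(\tfrac1{\alpha_1}+\tfrac1{\alpha_2}\big)\Big)\omega^2-s\big(\tfrac1{\alpha_2}-\tfrac1{\alpha_1}\big)\omega+1=0 .$$

Both roots have nonzero real part, and the corresponding solutions have $x_2\ne0$. The determinant of the new system is polynomial in $(\omega,\mu)$, so these properties persist for small $\mu$. One sign of $\mu$ gives $\operatorname{Re}p>0$, and Lemma 7 applies.

*A common model for the remaining cases.* Take $n=1$, so that $\alpha_{n+1}=\alpha_2$. Let

$$R_1=\rho>0,\quad Q_1=s>0,\quad \bar A_1=a_0,\quad B^{-1}=c_0,\qquad a_0,c_0\in\mathrm i\mathbb R,$$

and let $A$ be $0$ or $N_{\{0\}}$. We seek an eigenvector with $v=s$ and small $p\ne0$. Relations (3.2) and (3.3) become

$$
\begin{aligned}
&\bar v=(1+\hat\beta p)s,\qquad x_1=p+c_0(1+\hat\beta p),\qquad y_1=x_1+\hat\beta s^2,\\
&\bar x_1=x_1+py_1/\alpha,\qquad a_0\bar x_1+py_1+\rho\bar u+s\bar v=0,\\
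&p\bar u=\rho(\bar x_1+px_1/\beta)-\bar x_2-px_2/\beta .
\end{aligned} \tag{5.2}
$$

If $A=0$, then $\bar u=px_2$ and $\bar x_2=(1+p/\alpha_2)x_2$. If $A=N_{\{0\}}$, then $x_2=\bar x_2=0$. Hence $\rho\bar u=Y(\bar x_1+px_1/\beta)$, where, respectively,

$$Y=\frac{\rho^2p}{1+p/\alpha_2+p/\beta+p^2}\qquad\text{or}\qquad Y=\frac{\rho^2}p .$$

The system reduces to

$$\big(p+c_0(1+\hat\beta p)\big)U+s^2W=0, \tag{5.3}$$

with

$$U=p+(a_0+Y)(1+p/\alpha)+Yp/\beta,\qquad W=1+2\hat\beta p+(a_0+Y)\hat\beta p/\alpha .$$

Conversely, each small nonzero root of (5.3) gives an eigenvector through (5.2). It has $x_1\ne0$ because $W\ne0$.

For $A=0$, put $\Lambda=\frac{\rho^2}{1+\rho^2}\big(\frac1\alpha-\frac1{\alpha_2}\big)$. Then

$$
\begin{aligned}
U&=a_0+(1+\rho^2+a_0/\alpha)p+(1+\rho^2)\Lambda p^2+O(p^3),\\
W&=1+\hat\beta(2+a_0/\alpha)p+O(p^2).
\end{aligned} \tag{5.4}
$$

*(a) Class $\mathcal C$, with $\delta>\hat\beta+1/\alpha_2$.* Take $A=0$ and $a_0=c_0=0$. Equation (5.3) reads

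$$s^2=-(1+\rho^2)p^2\big(1+(\Lambda-2\hat\beta)p+O(p^2)\big).$$

Take a square root and apply Lemma 8 with $\mu=s$. As $s\to0$,

$$\operatorname{Re}(1/p)\to\Lambda/2-\hat\beta . \tag{5.5}$$

The limit is positive for large $\rho$, since $1/\alpha-1/\alpha_2>2\hat\beta$.

*(b) Class $\mathcal D$, with $\delta\ge\hat\beta$.* Take $A=0$, $a_0=\mathrm i$ and $c_0=0$. Then $s^2=-pU/W$. By (5.4) and Lemma 8 with $\mu=s^2$,

$$\operatorname{Re}(1/p)\to1/\alpha-2\hat\beta=\delta-\hat\beta .$$

This settles $\delta>\hat\beta$. If $\delta=\hat\beta$, Lemma 3 provides a lower bound $\underline\gamma>0$ independent of $s$. Lemma 7 then applies once $s$ is small enough in terms of $\underline\theta$.

*(c) Class $\mathcal P$, with $\delta>1/\alpha_2$.* Take $A=0$, $a_0=0$ and $c_0=\mathrm i$. Then

$$s^2=-\mathrm i\big(1+(\hat\beta-\mathrm i)p\big)U/W .$$

Lemma 8 gives $\operatorname{Re}(1/p)\to\Lambda-\hat\beta$, which is positive for large $\rho$.

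*(d) Class $\mathcal P$, with $\delta<0$.* Take $A=N_{\{0\}}$, $a_0=0$ and $c_0=\mathrm i\mu$. Fix a large $\beta>1/|\delta|$ and a small $s$. Equation (5.3) becomes $\mu=\mathrm i\,p\,h(p)$, where

$$h(p)=\frac1{1+\hat\beta p}\left(1+\frac{s^2}{\rho^2}\cdot\frac{1+\rho^2\hat\beta/\alpha+2\hat\beta p}{1+p/\alpha+p/\beta+p^2/\rho^2}\right).$$

As $\rho\to0$, we have $h'(0)/h(0)\to-\delta-1/\beta>0$. Choose $\rho$ small, and then $\mu$ small. Lemma 8 gives $\operatorname{Re}(1/p)>0$.

*(e) Class $\mathcal M$, with $\delta\ne0$.* Take $A=0$, $a_0=\mathrm i$ and $c_0=\mathrm i\mu$, with any $\beta,\rho,s$ satisfying (2.1). Equations (5.3) and (5.4) give

$$\mu=\frac{\mathrm i\,(p+s^2W/U)}{1+\hat\beta p}=s^2+zp+O(p^2),\qquad \operatorname{Re}z=-\delta s^2\ne0 .$$

For real $\mu$ near $s^2$, there is a root $p=(\mu-s^2)/z+O((\mu-s^2)^2)$. On one side of $s^2$, it has positive real part.

In each case, Lemmas 3 and 7 complete the proof. □

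Example (e) also explains why the proof for $\delta\ne0$ needs more than a change of norm.

**Corollary 1.** *Let $n=1$ and $\delta\ne0$. On $\mathbb R^2$, fix $R_1=\rho I$ and $Q_1=sI$ satisfying (2.1), with $\rho,s>0$, and fix any $\theta_k\equiv\theta>0$. There is no real function $\mathcal L$ with bounded sublevel sets such that*

$$\mathcal L(w^1-w^*)\le\mathcal L(w^0-w^*)$$

*for all problems in $\mathcal C$ with these linear operators, all zeros $w^*$ of $T$, and all $w^0$.*

*Proof.* Take an unbounded orbit from (e). At each step, each of the pairs $(\bar x_1,a_1)$, $(\bar x_2,a_2)$ and $(\bar v,c)$ has a nonnegative inner product. If $\langle\xi,\zeta\rangle\ge0$, then both $(\xi,\zeta)$ and $(0,0)$ lie in the graph of the subdifferential of $\max\{0,\langle\zeta,\cdot\rangle\}$. Thus every step of the orbit is the first step for some problem in $\mathcal C$ with $w^*=0$. The function $\mathcal L$ would be nonincreasing along the orbit, a contradiction. □

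## 6. The relaxation factor

In [1], relaxation factors may lie anywhere in a compact subinterval of $(0,2)$. The experiments there use equal primal parameters and $b\gg\alpha$. These parameters are safe for $\mathcal P$, and hence for $\mathcal C$. We now show that the relaxation factor must nevertheless be small.

**Theorem 4.** *Let $\alpha_1=\dots=\alpha_{n+1}=\alpha$, $b\ge2\alpha$ and $\alpha\le\beta\le2b$. Let $\kappa\in(0,1)$ satisfy $4\kappa^2\alpha\beta>1$.*

1. *For every problem in $\mathcal P$ satisfying Assumption 1, the sequence $(w^k)$ converges weakly to a zero of $T$ whenever*
$$0<\inf\theta_k\le\sup\theta_k\le\frac{1-\kappa}{2400}\cdot\frac\alpha b .$$
2. *If $\theta_k\equiv\theta>4\alpha/(\alpha+b)$, then for some problem in $\mathcal C$ satisfying Assumption 1 and some $w^0$, the sequence $(x_1^k,\dots,x_n^k)$ is unbounded.*

*Proof.* (1) Divide $\mathbf A,B^{-1},R,Q,r,q,D,\beta,b$ by $\alpha$. This preserves the iterates and (2.2). Lemmas 3–6 use $R$ only through (2.2), so we may assume $\alpha=1$.

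Apply Lemma 6 with $\sigma=0$ and $\tau=1-1/b\ge1/2$. Then $\nu=1$ and $P=1-t=1/b$. Thus $V_0$ is bounded below by a positive multiple of $\|w\|^2$, and $F\ge(1-\kappa)S^2/b$, where

$$S^2=\|e\|^2+b^2(\|\varepsilon\|^2+\|\eta\|^2+\|\dot\varepsilon\|^2)+\tfrac b2\|m\|^2 .$$

Using $\|R\|^2\le4\beta\le8b$, $\|Q\|^2\le4b$ and $b\ge2$, we obtain from (3.3)

$$\|\dot x\|\le\tfrac32S,\qquad \|\dot\eta\|\le\sqrt2S,\qquad \|R^*\dot{\bar u}\|\le10S,\qquad \|Q^*\dot{\bar v}\|\le\tfrac52S .$$

Hence $\Delta_0\le3S^2$, $\Delta_1\le187S^2$ and $\Delta_3\le3S^2$. By (4.3),

$$\dot V_0\le-\Omega-(1-\kappa-100\gamma b)S^2/b .$$

Since $\beta,b\ge1$, Lemma 3 gives

$$\phi\le2\Delta_0\le2(1+\sqrt2)^2\psi\le12\psi .$$

Thus $100\gamma_kb\le(1-\kappa)/2$. The last paragraph of Case 2 in Theorem 2 now applies with $V=V_0$.

(2) Use example (a), with a fixed small $\rho$ and with $s\to0$. Condition (2.1) holds because $4\kappa^2\alpha\beta>1$. Further blocks are added as in Theorem 3 and started at zero. Here $\Lambda=0$, so (5.5) gives $\operatorname{Re}(1/p)\to-\hat\beta$. By (5.2), the eigenvector satisfies

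$$v=s,\quad x_1=p,\quad x_2=\rho p+O(s^2),\quad u=O(s^2),\quad (1+\rho^2)|p|^2=s^2(1+O(s)).$$

Since $De=-py$, $b\varepsilon=-pv$ and $m=pu$, we find

$$\phi=|p|^2s^2\big(1/\alpha+\hat\beta+O(s)\big),\qquad \psi=|p|^2s^2\big(2+O(s)\big).$$

Start at this eigenvector. Every iterate is a complex multiple of it, so $\gamma_k$ is constant. As $s\to0$,

$$\gamma_k+2\operatorname{Re}(1/p)\to\tfrac\theta2(1/\alpha+\hat\beta)-2\hat\beta>0 .$$

By (5.1), $|x_1^k|$ grows geometrically for small $s$. □

**Remark 1.** The first experiment in [1, Section 7] uses $\alpha=10$, $\theta=0.9$ and $b>\|R_1\|^2/40$, with $\beta$ slightly larger than $b$. One column of $R_1$ is the all-ones vector of length $169987$. Hence $b>4249$ and $4\alpha/(\alpha+b)<0.01$. By Theorem 4, these same parameter values give unbounded iterates on some convex problem. This does not imply divergence on the data set used there.

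## 7. Conclusions

We have determined the safe proximal parameters of the dual-first method for general monotone systems, for convex problems, and for both mixed classes. The regions concern guarantees over all linear operators and all $\beta$ allowed by the coupling condition. A particular problem may converge outside them.

The restrictions come from the retained correction step. If its direction is replaced by the vector in (3.1), and $\phi$ and $\psi$ by $\Phi$ and the squared norm of that vector, one obtains a projection method of the known type [3, 4].

We have found the largest relaxation factor only up to a factor depending on $\kappa$, and only in the regime of Theorem 4. Its exact value remains open.
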